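# Training a discrete perceptron through a convex precursor: the ln ln N law for symmetric monotone costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perceptron whose $N$ weights take a fixed number of equally spaced values can be trained by fitting a continuous precursor and clipping it. With a spherical precursor the known generalization error after $\alpha N$ examples is $\exp(-K\alpha^2)$, and Rosen-Zvi and Kanter asked what can be gained in the hypercube. We answer this question for batch learning with Gaussian inputs and a noiseless binary output. One convex quadratic program in the hypercube, followed by clipping, has mean error $\exp(-e^{\alpha/\Lambda+O(\ln\alpha)})$ for large fixed $\alpha$ and $N\to\infty$. Here $\Lambda=\pi$ for Ising weights and $\Lambda=\frac{4\pi}{3}L(L+1)$ for weights with $2L+1$ values. The student equals the teacher from $\alpha=(\Lambda+o(1))\ln\ln N$ on. Both laws, including the constant $\Lambda$, are optimal among convex costs that are symmetric in the examples and in the weights and that never penalize a larger stability. This remains true when clipping is replaced by an arbitrary function of the precursor.

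## I. Introduction

A perceptron with discrete weights can learn a rule exactly. For an Ising teacher the Bayes error drops to zero at $\alpha\simeq1.245$, where $\alpha$ is the number of examples per weight [2,3]. Searching a discrete weight space is difficult, and the classical remedy has two stages. A continuous vector, the precursor, is trained first. Its components are then clipped to the allowed values.

Clipping the Hebb vector gives an error that is exponentially small in $\alpha$ [4], and better precursors give a faster decay [5]. Rosen-Zvi and Kanter [1] extended the method to weights with $2L+1$ values. For on-line learning with a binary output they derived the decay $\exp(-K\alpha^2)$, and perfect learning at $\alpha\propto\sqrt{\ln N}$ for fixed $L$. The same scale appears in Baldassi's mean-field analysis of synapses with hidden states [7]. A doubly exponential decay, with perfect learning at $\alpha\sim\ln\ln N$, was found in [1] only for a continuous output.

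A precursor confined to the hypercube is known to help in storing random patterns [6]. Ref. [1] therefore closes by asking for a learning strategy in the hypercube and for the size of its benefit.

Non-convex methods do reach a vanishing error at finite $\alpha$. For the Ising teacher, state evolution places this transition at $\alpha\simeq1.49$ for message passing [3] and at $\alpha\simeq4.4$ for its on-line version [8]. Convex methods have been analyzed for particular programs, such as the box relaxation with linear outputs [9] and regularized classifiers [10]. The closest general result is due to Celentano and Montanari [11]. They showed that least squares with a convex penalty can have a strictly larger squared error than message passing. Such a bound does not settle our question, since a precursor at a finite distance from the teacher may still be clipped to it exactly.

We determine what the two-stage method can achieve when the precursor minimizes a convex cost. The cost must be symmetric and monotone in the sense of Section II. The depth is fixed, the inputs are Gaussian, and the output is a noiseless sign. We prove the following.

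(a) A combination of the Hebb and AdaTron costs in the hypercube, with a piecewise linear penalty when there are more than two weight values, has a doubly exponential learning curve. For large $\alpha$ its mean error is at most $\exp(-\alpha^{-6}e^{\alpha/\Lambda})$ as $N\to\infty$ (Theorem 1).

(b) For every cost in the class, and every second stage that sees only the precursor, the error is at least $\exp(-\alpha^{9}e^{\alpha/\Lambda})$ in the same regime (Theorem 2). No such learner has a transition to perfect learning at finite $\alpha$.

(c) In a finite system, the best learner in the class becomes perfect at $\alpha=\Lambda\ln\ln N+O(\ln\ln\ln N)$ (Corollary 3).

The penalty in (a) is a sum of absolute values, as in [12], and the proof uses the leave-one-out method [13]. For (b) we condition the examples on the optimality equations, in the spirit of Bolthausen [14]. The resulting Jacobian is familiar from objective perturbation [15] and from Kac–Rice studies of empirical risk [16]. Our main observation is that this Jacobian need not be evaluated. Under a rank-one change of the data it is a nonnegative quadratic polynomial, and this fact suffices to compare the likelihoods of different teachers, uniformly in the cost.

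Section II defines the model, and Section III collects notation and standard tools. Section IV treats the hypercube rule and Section V general convex precursors. Finite systems are considered in Section VI, and open questions in Section VII.

## II. The Model

### A. The Architecture

The weights take values in a fixed set $\mathcal A=\{-1,-1+\Delta,\dots,1\}$. Let $T$ be the mean square of its elements, and put

$$\Lambda=\frac{4\pi T}{\Delta^2}.$$

The Ising case has $\Lambda=\pi$. Depth $L$ means $\Delta=1/L$ and $T=(L+1)/(3L)$, so that $\Lambda=\frac{4\pi}3L(L+1)$.

The teacher $W$ is uniform on the nonzero vectors of $\mathcal A^N$. The $P$ inputs $\xi^\mu$ are independent standard Gaussian vectors, with labels $S^\mu=\operatorname{sign}(W\cdot\xi^\mu)$. Let $Z$ be the $P\times N$ matrix with rows $S^\mu\xi^\mu$. The entries of $ZJ$ are the *stabilities* of a vector $J$. The generalization error $\epsilon_g$ of a vector is its angle with $W$ divided by $\pi$, and it is $1/2$ for the zero vector.

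### B. Training of the Weights

A cost is a closed proper convex function $F:\mathbb R^P\times\mathbb R^N\to\mathbb R\cup\{+\infty\}$ that does not depend on the data. It is **admissible** if:

1. $F(\omega,J)$ is unchanged by permutations of $\omega$, and by permutations and sign changes of the components of $J$.
2. $F$ is non-increasing in each $\omega_\mu$.

Its **precursor** is the minimizer of $F(ZJ,J)$ of least norm. If the minimum is not finite and attained, we set $J=0$.

The cost may depend arbitrarily on $N$, $P$ and $\mathcal A$. It need not be smooth or separable. The class contains the Hebb, AdaTron, hinge, logistic and maximal stability costs, combined with any symmetric convex penalty or constraint.

Our own rule is the following. Let $r$ be the piecewise linear function that equals $x^2/2$ on $\mathcal A$, with $r=+\infty$ outside $[-1,1]$. With $\alpha=P/N$, set

$$\kappa=\alpha^4e^{-\alpha/\Lambda},\qquad K=\frac1{\alpha\kappa^{3/2}},\qquad\theta=\alpha\sqrt{\frac2{\pi T}} .$$

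The **hypercube rule** minimizes

$$E(J)=\sum_{\mu}\Big[-\omega_\mu+\frac K2(\kappa-\omega_\mu)_+^2\Big]+\theta\sum_jr(J_j),\qquad\omega=\frac{ZJ}{\sqrt N}.\tag{1}$$

The student $W^S$ is obtained by clipping each $J_j$ to the nearest element of $\mathcal A$. The cost (1) is admissible, and minimizing it is a convex quadratic program.

In the Ising case $r$ is constant on $[-1,1]$, so only the hypercube constraint remains. In the diluted Ising case, $L=1$, we have $r(x)=|x|/2$ on $[-1,1]$.

## III. The Order Parameters

Write $|\cdot|$ for the Euclidean norm, and define

$$w=\frac W{|W|},\qquad\rho=\frac{J\cdot w}{|J|},\qquad s=\sqrt{1-\rho^2},\qquad p=e^{-\alpha/\Lambda}.$$

The proofs make two relations precise, both up to powers of $\alpha$. The smallest $s$ that an admissible precursor can reach is $p$. At that distance, the best second stage has $\ln(1/\epsilon_g)\approx1/s$.

Constants $c,C>0$ depend only on $\mathcal A$. Throughout,

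$$\alpha_0\le\alpha\le2\Lambda\ln\ln N,\qquad N/2\le P\le\alpha N,$$

where $\alpha_0=\alpha_0(\mathcal A)$ is sufficiently large. In particular $p\ge(\ln N)^{-2}$. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $N\to\infty$, uniformly in $\alpha$, $P$ and the learner.

The teacher's stabilities $z=Zw$ are independent absolute values of standard Gaussians. We may write

$$Z=G+(z-Gw)w^{\mathsf T},\tag{2}$$

where $G$ is a standard Gaussian matrix independent of $(W,z)$. The following properties hold w.h.p. and are used freely.

* Each value of $\mathcal A$ is taken by $N/|\mathcal A|+O(N^{0.6})$ weights. Hence $|W|^2=NT+O(N^{0.6})$ and $|w_j|\le C/\sqrt N$.
* $\|Z\|\le3\sqrt P$, $|z|\le2\sqrt P$, and $\sum z_\mu=P\sqrt{2/\pi}+O(N^{0.6})$.
* Every interval contains its expected number of the $z_\mu$, up to $O(N^{0.6})$.

We also use three standard tools [17–19]. Let $\|x\|_{(k)}$ be the Euclidean norm of the $k$ entries of $x$ of largest modulus. Let $\gamma_0,\gamma_1,\gamma_2$ be independent standard Gaussians in $\mathbb R$, $\mathbb R^P$, $\mathbb R^N$.

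**Widths.** The width of a set $H\subset\mathbb R^d$ of unit vectors is $\mathrm w(H)=\mathbb E\sup_{h\in H}\gamma\cdot h$, with $\gamma$ standard Gaussian. We have $\mathbb E\|\gamma\|_{(k)}\le C\sqrt{k\ln(ed/k)}$. The unit vectors with $\|h\|_1\le\sqrt k$ have width at most twice this.

**Gaussian comparison.** For unit vectors $g_a$ and $u_{ab}$, Gordon's inequality states that

$$\inf_a\max_b\,g_a\cdot Gu_{ab}+\gamma_0\quad\text{stochastically dominates}\quad\inf_a\max_b\,(\gamma_1\cdot g_a+\gamma_2\cdot u_{ab}).\tag{3}$$

For fixed sets $H,H'$ of unit vectors and a fixed set $A$ of rows, the inequalities of Gordon and Chevet give, w.h.p.,

$$\inf_{h\in H}|(Gh)_A|\ge\sqrt{|A|}-\mathrm w(H)-\ln N,\qquad\sup_{g\in H',\,h\in H}g\cdot Gh\le\mathrm w(H)+\mathrm w(H')+\ln N.\tag{4}$$

**Conditioned Gaussians.** Consider a standard Gaussian conditioned on a convex set of positive measure. A 1-Lipschitz function deviates from its mean by more than $x$ with probability at most $2e^{-x^2/2}$. By Borell's lemma, every affine function $f$ satisfies $\mathbb Ef^4\le C(\mathbb Ef^2)^2$.

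## IV. Learning in the Hypercube

**Theorem 1.** *Let $\alpha_0\le\alpha=P/N\le2\Lambda\ln\ln N$. For the hypercube rule there is an event $\Omega$ of probability $1-o(1)$ such that, for every $i$,*

$$\Pr(\Omega,\ W_i^S\ne W_i)\le\exp(-3\alpha^{-6}e^{\alpha/\Lambda}).$$

*Consequently $\mathbb E\,\epsilon_g(W^S)\le\exp(-\alpha^{-6}e^{\alpha/\Lambda})+o(1)$.*

The second claim follows from the first, because a fraction $f$ of wrong weights gives $\epsilon_g\le C\sqrt f$. The rest of this section proves the first claim.

Put $Y=Z/\sqrt N$ and write (1) as $E(J)=\mathcal L(YJ)+R(J)$. Let $g=-\nabla\mathcal L$, so that $g_\mu(\omega)=1+K(\kappa-\omega_\mu)_+$. The remainder

$$\mathcal B(x,y)=\mathcal L(x)-\mathcal L(y)+g(y)\cdot(x-y)$$

satisfies

$$\frac{|g(x)-g(y)|^2}{2K}\le\mathcal B(x,y)\le\frac K2|x-y|^2,\qquad\mathcal B(x,y)\ge\frac K2\sum_{\mu:\,x_\mu,y_\mu\le\kappa}(x_\mu-y_\mu)^2.\tag{5}$$

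At each $a\in\mathcal A$ the penalty has a corner:

$$r(a+x)\ge r(a)+ax+\tfrac\Delta2|x|.\tag{6}$$

### A. The Field at the Teacher

Let $\omega^*=YW$ and $g^*=g(\omega^*)$. Both are functions of $(W,z)$. At most $C\kappa P$ of the $\omega_\mu^*$ lie below $\kappa$. Therefore

$$\frac{|g^*|^2}N\le\alpha+1,\qquad\frac{z\cdot g^*}{\sqrt N|W|}=\theta+O(\kappa^{3/2})+o(1).$$

Consider the field $\varphi=Y^{\mathsf T}g^*$. By (2), w.h.p. every $\varphi_j-\theta W_j$ is within 1 of $(G^{\mathsf T}g^*)_j/\sqrt N$. Given $(W,z)$, these last variables are independent centered Gaussians of variance at most $\alpha+1$.

Define $m_j=(|\varphi_j-\theta W_j|-\theta\Delta/2+3)_+$. Since $\theta\Delta/2=\alpha\sqrt{2/\Lambda}$, the Gaussian tail bound and Chebyshev's inequality give, w.h.p.,

$$|m|^2\le C\alpha pN,\qquad|\operatorname{supp}m|\le CpN.\tag{7}$$

Next put

$$k=\lceil\alpha^3pN\rceil=\lceil\kappa N/\alpha\rceil,\qquad\mathcal C=\{h:\|h\|_1\le\sqrt k\,|h|\},\qquad A=\{\mu:\omega^*_\mu\le\kappa/2\}.$$

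The set $A$ is independent of $G$ and has size of order $\alpha^2k$. The unit vectors of $\mathcal C$ have width at most $C\sqrt{\alpha k}$, and they satisfy $|w\cdot h|\le C\sqrt{k/N}$. By (2) and (4), w.h.p.,

$$\|Yh\|_{(k)}^2\le C\kappa|h|^2,\qquad|(Yh)_A|^2\ge c\alpha\kappa|h|^2\qquad\text{for all }h\in\mathcal C.\tag{8}$$

Since $\alpha$ is large, the second bound survives the deletion of any $2k$ rows from $A$. Let $\Omega$ be the event that (7), (8) and the properties listed in Section III hold.

### B. The Distance to the Teacher

By (6),

$$E(W+d)-E(W)\ge\mathcal B(\omega^*+Yd,\omega^*)+3\|d\|_1-|m||d|.\tag{9}$$

Suppose that $E(W+d)\le E(W)$. Then $d\in\mathcal C$ by (7) and (9).

Suppose also that $|d|\le\kappa\sqrt N/\alpha$. By the first bound in (8), fewer than $k$ entries of $Yd$ exceed $\kappa/4$ in modulus. Delete these rows from $A$. Then (5) and (8) give

$$\mathcal B\ge cK\alpha\kappa|d|^2=c\kappa^{-1/2}|d|^2 .$$

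Together with (9), this yields $|d|\le C\sqrt\kappa\,|m|\le C\kappa\sqrt N/\alpha^{3/2}$, which is strictly below the assumed radius. The set $\{d:E(W+d)\le E(W)\}$ is convex and contains 0, so the assumption on $|d|$ can be dropped.

Every minimizer $J=W+d$, with $\omega=YJ$, therefore satisfies

$$|d|\le\frac{\kappa\sqrt N}\alpha,\qquad\#\{\mu:|\omega_\mu-\omega^*_\mu|>\kappa/4\}<k,\qquad|g(\omega)-g^*|^2\le\frac{CpN}\kappa.\tag{10}$$

The last bound follows from (5) and $\mathcal B\le|m||d|\le C\sqrt\kappa\,|m|^2$.

### C. A Single Weight

Fix $i$, and define

$$b=\frac{e_i-w_iw}{\sqrt{1-w_i^2}},\qquad\eta=Zb,\qquad Y'=Y(I-bb^{\mathsf T}).$$

Since $b\perp w$, the vector $\eta$ is standard Gaussian and independent of $(W,Y')$.

Let $J^0=W+d^0$ be the least-norm minimizer of $\mathcal L(Y'J)+R(J)$ subject to $J_i=W_i$. Put $\omega^0=Y'J^0$, $g^0=g(\omega^0)$ and $v^0=Y'^{\mathsf T}g^0$. None of these depends on $\eta$, so

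$$X=g^0\cdot\eta/|g^0|$$

is a standard Gaussian.

For $j\ne i$ we have $|b_j|\le C/N$. On vectors with $h_i=0$, the matrices $Y'$ and $Y$ therefore differ by $O(\sqrt{\alpha/N})$ in norm. Also $Y'W=YW$, and $(Y'^{\mathsf T}g^*)_j=\varphi_j+o(1)$ for $j\ne i$. On $\Omega$ the argument of part B thus applies to $J^0$, with 2 in place of 3 in (9). So (10) holds for $d^0,\omega^0,g^0$. In particular,

$$|g^0|\le C\sqrt{\alpha N},\qquad|YJ^0-\omega^0|=|b\cdot d^0|\,|\eta|/\sqrt N\le C\kappa.\tag{11}$$

*Most weights of $J^0$ sit at a corner.* The vector $g^0-g^*$ is supported on at most $C\alpha^2k$ rows. By (8) and (10), any $k$ entries of $Y^{\mathsf T}(g^0-g^*)$ have squared norm at most $C\alpha^2pN$. Hence at most $C\alpha^2pN$ entries exceed 1 in modulus.

Together with (7), this gives a set $U\ni i$ with $|U|\le k/4$ such that

$$|v_j^0-\theta W_j|\le\theta\Delta/2-1\qquad(j\notin U).$$

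For $j\ne i$, the point $J_j^0$ minimizes $\theta r(x)-v_j^0x$. For $j\notin U$, (6) shows that $J_j^0=W_j$ and that this function exceeds its minimum by at least $|x-W_j|$.

*Comparison with $J$.* Put $h=J-J^0$. Expanding the inequality $E(J)\le E(J^0)$ around $\omega^0$ gives

$$\mathcal B(\omega,\omega^0)+R(J)-R(J^0)-v^0\cdot h\le\mathcal B(YJ^0,\omega^0)+(b\cdot h)\,\frac{g^0\cdot\eta}{\sqrt N}.$$

The first term on the right is at most $CK\kappa^2\le1$, and $|b\cdot h|\le2\|b\|_1\le C$. The $i$-th coordinate contributes $O(\alpha)$ to the left side, because $v_i^0=w_i\,z\cdot g^0/\sqrt N$. Therefore

$$\mathcal B(\omega,\omega^0)+\sum_{j\notin U}|h_j|\le C\alpha+C\sqrt\alpha\,|X|.\tag{12}$$

Suppose now that $W_i^S\ne W_i$ and $|X|\le c_1/\sqrt{\alpha\kappa}$, with $c_1$ a small constant. Then $|h|\ge|h_i|\ge\Delta/2$. The right side of (12) is $o(\sqrt k)$, so $h\in\mathcal C$.

Delete from $A$ the rows that are exceptional in (10) for $J$ or for $J^0$. Equations (5), (8) and (11) give

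$$\mathcal B(\omega,\omega^0)\ge\tfrac K2\big(c\sqrt{\alpha\kappa}-C\kappa\big)^2\ge c\kappa^{-1/2}.$$

For small $c_1$ this contradicts (12). Hence

$$\Pr(\Omega,\ W_i^S\ne W_i)\le2\exp\big(-c_1^2/(2\alpha\kappa)\big).$$

Since $\alpha\kappa=\alpha^5e^{-\alpha/\Lambda}$, Theorem 1 follows. ∎

## V. General Convex Precursors

**Theorem 2.** *Let $\alpha\ge\alpha_0$, $N/2\le P\le\alpha N$ and $10\,\alpha^9e^{\alpha/\Lambda}\le\ln N$. Let $J$ be the precursor of an admissible cost, and let $\phi:\mathbb R^N\to\mathbb R^N$ be measurable. With probability $1-o(1)$, uniformly in the cost and in $\phi$,*

$$\epsilon_g(\phi(J))\ge\exp(-\alpha^9e^{\alpha/\Lambda}).$$

Put

$$s_0=\alpha^{-6}p,\qquad t=\exp(-\alpha^3/s_0)=\exp(-\alpha^9e^{\alpha/\Lambda}).$$

By assumption $t\ge N^{-0.1}$.

Rescale $\phi(J)$ to norm $\sqrt{NT}$ and clip it. This defines a map $\psi$ with values in $\mathcal A^N$. If $\epsilon_g(\phi(J))\le t$, then $\psi(J)$ has at most $C(t^2+N^{-0.8})N\le tN/10$ wrong weights. We say that $\psi$ *succeeds* when it has at most $tN/10$ wrong weights. We must show that success has probability $o(1)$.

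### A. Reduction to Smooth Costs

Fix $N$. Replace $F$ by its Moreau envelope, convolve the result with a narrow isotropic Gaussian, and add $\tau_1|J|^2$. The new cost, again called $F$, is smooth and admissible. Now minimize

$$F(ZJ,J)-\tau\,\zeta\cdot J,$$

where $\zeta$ is an independent standard Gaussian vector. At the minimizer define

$$\omega=ZJ,\qquad g=-\nabla_\omega F,\qquad v=\nabla_JF,\qquad q=Z^{\mathsf T}g.$$

Stationarity reads $v-q=\tau\zeta$.

If a convex function $f$ is invariant under a map $\pi$, then $\nabla f(x)\cdot(\pi x-x)\le0$. Admissibility therefore gives

$$g\ge0,\quad(g_\mu-g_\nu)(\omega_\mu-\omega_\nu)\le0,\quad v_iJ_i\ge0,\quad(v_i-v_j)(J_i-J_j)\ge0.\tag{13}$$

Call an outcome *regular* if $g\ne0$ and $|v-q|\le|g|/2$. It is enough to bound the probability of a regular success, uniformly over the modified programs and over $\psi$. The reason is as follows.

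When the original precursor is 0, the output is a fixed vector, and a fixed vector succeeds with probability $o(1)$. Otherwise, send to zero, in this order, $\tau$, the Gaussian width, the Moreau parameter and $\tau_1$. The minimizer converges to the original precursor. The first three limits follow from strong convexity and the locally uniform or monotone convergence of the costs. The last is Tikhonov regularization.

At $\tau=0$ we have $g\cdot\omega=v\cdot J\ge2\tau_1|J|^2$. Thus $J\ne0$ implies $g\ne0$, and the outcome is regular for small $\tau$.

Finally, choose compact subsets of the finitely many sets $\psi^{-1}(x)$ that carry nearly all the law of the original precursor. Make $\psi$ constant on disjoint neighborhoods of these subsets. The success probability then passes to the limit with an arbitrarily small loss.

From now on we work with a modified program. We divide $J,\omega$ by $|J|$, and $g,v,q$ by $|g|$. Thus $|J|=|g|=1$, and $|v-q|\le1/2$ on regular outcomes.

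### B. The Examples Given the Precursor

Let $\mathcal K$ denote the values of $(J,\omega,q)$ before normalization. They determine $g$ and $v$. When $g\ne0$, put

$$\tilde Z=(I-gg^{\mathsf T})Z(I-JJ^{\mathsf T}),\qquad\omega_\perp=(I-gg^{\mathsf T})\omega.$$

For every $x$,

$$Zx=(q\cdot x)\,g+(J\cdot x)\,\omega_\perp+\tilde Zx.\tag{14}$$

**Lemma 1.** *Take as reference measure a uniform $W$ and an independent standard Gaussian $\tilde Z$ on $\{\tilde ZJ=0,\ \tilde Z^{\mathsf T}g=0\}$. Given $\mathcal K$, the pair $(W,\tilde Z)$ has density proportional to*

$$Q(\tilde Z)\,\mathbf 1\{ZW\ge0\},$$

*where the polynomial $Q$ does not depend on $W$. For every unit vector $b\perp J$, and fixed $\tilde Z(I-bb^{\mathsf T})$, the function $Q$ is a sum of squares of affine functions of $\tilde Zb$.*

*Proof.* For fixed $Z$, the gradient of the strongly convex function $J\mapsto F(ZJ,J)$ is a diffeomorphism of $\mathbb R^N$. Change variables from $\zeta$ to $J$. In unnormalized variables, the density of $(W,Z,J)$ is proportional to

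$$\mathbf 1\{ZW\ge0\}\;e^{-\|Z\|_F^2/2}\;e^{-|v-q|^2/2\tau^2}\,\det(M^{\mathsf T}M),\qquad M=(\nabla^2F)^{1/2}\binom ZI .$$

Condition first on $(J,\omega)$ and then on $q$. This fixes $\nabla^2F$, the vector $v-q$, and the part of $Z$ orthogonal to $\tilde Z$. The stated density follows, with $Q=\det(M^{\mathsf T}M)$.

By the Cauchy–Binet formula, $Q$ is the sum of the squares of the maximal minors of $M$. Varying $\tilde Zb$ adds to $M$ a matrix $yb^{\mathsf T}$, with $y$ linear in the variation. Each minor is therefore affine in $\tilde Zb$. ∎

The next lemma describes the teacher's stabilities under this law.

**Lemma 2.** *Let $b\perp J$ be a unit vector determined by $(W,J)$, with $\sigma=w\cdot b>0$. Put $\eta=\tilde Zb$, $z^0=z-\sigma\eta$ and $\lambda=\max(\sigma,s_0)$. Let $z^*$ be the projection of $z^0$ onto $\{x\ge0:g\cdot x=g\cdot z^0\}$. Outside an event of probability $o(1)$, whenever $g\neq0$,*

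$$|\eta|^2\ge P-C\alpha\lambda P,\qquad\#\{\mu:|z_\mu-z_\mu^*|>\alpha\sigma\}\le C\alpha\lambda P.$$

*Proof.* Condition on $W$, $\mathcal K$ and $\tilde Z(I-bb^{\mathsf T})$, which fixes $z^0$. Let $\nu$ be the standard Gaussian on $g^\perp$ conditioned on $z^0+\sigma\eta\ge0$. By Lemma 1, $\eta$ has the law $\nu$ weighted by $Q$.

Borell's lemma and Minkowski's inequality give $\|Q\|_{L^2(\nu)}\le C\|Q\|_{L^1(\nu)}$. An event of $\nu$-probability $o(1)$ thus has true probability $o(1)$, and we may work under $\nu$. Let $\bar\eta$ be the mean and $V=\mathbb E_\nu|\eta-\bar\eta|^2$. Write $n(x)=\#\{\mu:z_\mu\le x\}$.

*One dimension.* Let $x$ be a standard Gaussian conditioned on an interval. Let $\chi$ be its distance to the endpoints, truncated at 1, and let $a=\Pr(\chi<1)$. For $y=x\chi-\chi'$, integration by parts gives

$$\mathbb Ey=0,\qquad\mathbb E\,xy=\mathbb E\chi\ge1-a,\qquad\mathbb Ey^2=\mathbb E\chi^2+\mathbb E\chi'^2\le1+a.$$

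By Cauchy–Schwarz, $\operatorname{Var}x\ge(1-a)^2/(1+a)\ge1-3a$.

*Many orthogonal directions.* Let $j=\lceil\log_2(1/s_0)\rceil$, which is at most $\alpha$. Split the $P$ indices into blocks of size $2^j$, the last possibly smaller, and halve each block recursively.

To a single index attach its coordinate vector. To a set $I$ whose halves carry the vectors $u_1,u_2$, attach a unit vector $u_I\in\operatorname{span}(u_1,u_2)$ of which the restriction $g_I$ is a multiple. Let $f_I$ be a unit vector of that plane orthogonal to $u_I$.

The $f_I$ are orthonormal and orthogonal to $g$. There are at least $P-Ps_0-1$ of them, and each index belongs to at most $j$ of the sets $I$. If $z_\mu>\lambda$ on $I$, then $\eta$ can move a unit distance along $\pm f_I$ without leaving the support of $\nu$. Applying the one-dimensional bound conditionally along each $f_I$ gives

$$P-V\le Ps_0+1+3\alpha\,\mathbb E_\nu n(\lambda).\tag{15}$$

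*The mean and the mode.* The point $\eta^*=(z^*-z^0)/\sigma$ is the point of the support nearest to the origin. Hence $(\eta-\eta^*)\cdot\eta^*\ge0$ on the support. The vector field $\eta-\eta^*$ points outward on the boundary, so the divergence theorem gives $\mathbb E_\nu(\eta-\eta^*)\cdot\eta\le P$. Therefore $\mathbb E_\nu|\eta-\eta^*|^2\le P$, that is,

$$|\bar\eta-\eta^*|^2\le P-V.\tag{16}$$

*Concentration.* The function $\sum_\mu\min\{1,(2-z_\mu/\lambda)_+\}$ lies between $n(\lambda)$ and $n(2\lambda)$, and it is $\sqrt P$-Lipschitz in $\eta$. Thus $\mathbb E_\nu n(\lambda)\le n(2\lambda)+P^{0.6}$ w.h.p. Under the true law, $n(2\lambda)\le C\lambda P$ by Section III. So (15) gives $P-V\le C\alpha\lambda P$.

Concentration of $|\eta|$ gives $|\eta|^2\ge V-CP^{0.6}$, which proves the first claim.

Each $\eta_\mu-\bar\eta_\mu$ has Gaussian tails. A Lipschitz count as above shows that w.h.p. at most $Cs_0P$ of them exceed $\alpha-1$ in modulus. By (16), at most $C\alpha\lambda P$ entries of $\bar\eta-\eta^*$ exceed 1 in modulus. This proves the second claim. ∎

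### C. The Overlap of the Precursor

**Proposition 1.** *The probability of a regular outcome with $s<s_0$ is $o(1)$.*

*Proof.* Suppose that the outcome is regular and $s<s_0$. Let $\bar\omega$ be the mean of the $\omega_\mu$. By (13) and Chebyshev's sum inequality,

$$-\tfrac12\le q\cdot J=g\cdot\omega\le\|g\|_1\,\bar\omega,\qquad1\le\|g\|_1\le\sqrt P.$$

If $\rho<0$, then $|\omega+z|\le6s_0\sqrt P$ and $\bar\omega<-0.7$, which is impossible. So $\rho>0$ and $|\omega-z|\le6s_0\sqrt P$. It follows that

$$g\cdot z\le\sqrt{2P/\pi}\,(1+Cs_0).\tag{17}$$

*Step 1: $g$ ranks the examples almost as the teacher does.* Let $\mathcal V$ be the space of vectors that are constant on each level set of $W$. Write

$$J=\rho w+\delta_1+\delta_2,\qquad\delta_1\in\mathcal V\cap w^\perp,\quad\delta_2\perp\mathcal V.$$

Almost surely $\delta_2\ne0$, since $J$ has a density. Chebyshev's sum inequality on each level set gives $v\cdot\delta_2\ge0$. Hence $q\cdot\delta_2\ge-s_0/2$.

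Put $J'=\rho w+\delta_2$, and decompose $w=aJ'+\sigma b$ with $b$ a unit vector orthogonal to $J'$. Then $0<a\le2$ and $0<\sigma\le s_0$. Moreover $b\perp J$, because $b\in\operatorname{span}(w,\delta_2)$. In the notation of Lemma 2,

$$z^0=aZJ'+\beta_0g,\qquad\beta_0=\sigma\,q\cdot b=\sigma^2\,g\cdot z-a\,q\cdot\delta_2\le3s_0^2\sqrt P.$$

The projection has the form $z^*=(z^0+\beta_1g)_+$ for a multiplier $\beta_1$. Since $g\ge0$, we have $g\cdot z^0=g\cdot z^*\ge g\cdot z^0+\beta_1$. So $\beta_1\le0$, and

$$z^*=(a\omega-aZ\delta_1+\beta g)_+\quad\text{with}\quad\beta\le3s_0^2\sqrt P.$$

Define $y=(a\omega+\min(\beta,0)\,g)_+$. We compare $z$ with $y$ using three facts.

* At most $9s_0^2P$ entries of $\max(\beta,0)\,g$ exceed $s_0$.
* W.h.p. at most $s_0P$ entries of $Z\delta_1$ exceed $\alpha s_0$ in modulus. Indeed, the rows of $Z$ are standard Gaussian on the space $\mathcal V\cap w^\perp$, whose dimension is bounded.
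* By Lemma 2, $|z_\mu-z^*_\mu|\le\alpha s_0$ for all but $C\alpha s_0P$ indices.

Hence $|z_\mu-y_\mu|\le4\alpha s_0$ for all but $C\alpha s_0P$ indices.

By (13), the examples can be ordered so that $g$ is non-increasing and $\omega$ is non-decreasing. In this order $y$ is non-decreasing. Every superlevel set of $g$ therefore differs from some set $\{\mu:z_\mu\le x\}$ in at most

$$D=\lceil C\alpha s_0P\rceil$$

indices. Let $H$ be the set of all nonnegative unit vectors with this property. It depends only on $z$.

*Step 2: $H$ has small width.* For $g\in H$, write

$$g=(g-D^{-1/2})_++\int_0^{D^{-1/2}}\mathbf 1\{g>x\}\,dx .$$

The first term has at most $D$ nonzero entries and norm at most 1. The sums of $\gamma_1$ over the sets $\{z_\mu\le x\}$ are w.h.p. all bounded by $\sqrt P\ln P$. Consequently, w.h.p.,

$$\sup_{g\in H}|\gamma_1\cdot g|\le2\|\gamma_1\|_{(D)}+\sqrt{P/D}\,\ln P\le C\alpha^{-3/2}\sqrt{pN}.\tag{18}$$

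The same bound holds with $Gw$ in place of $\gamma_1$.

*Step 3: no $g\in H$ satisfies the optimality conditions.* Let $I,I'$ be the level sets of $W$ for two adjacent values $l$ and $l+\Delta$. Put

$$k=\lceil pN/\alpha\rceil,\qquad x_0=\sqrt{2\alpha/\Lambda}.$$

The set $B=\{i:|J_i-\rho w_i|\ge\rho\Delta/(2|W|)\}$ has size at most $Cs_0^2N\le k$. Outside $B$, we have $J_i<J_j$ for $i\in I$ and $j\in I'$, and hence $v_i\le v_j$.

For sets $U\subset I\setminus B$ and $U'\subset I'\setminus B$ of size $k$, define $u=(\mathbf 1_U-\mathbf 1_{U'})/\sqrt{2k}$. Every such vector satisfies $u\cdot v\le0$, so

$$g\cdot Zu\le\tfrac12.\tag{19}$$

A standard Gaussian exceeds $x_0+1/x_0$ with probability at least $cp/\sqrt\alpha$. So w.h.p. $\gamma_2$ has $2k$ entries in $I$ above this value, and $2k$ entries in $I'$ below its negative.

Condition on $(W,z)$ and apply (3), taking the infimum over all $g\in H$ and all sets $B$ of size at most $k$. With (18), this shows that w.h.p. every such pair admits a vector $u$ for which

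$$g\cdot Gu\ge\sqrt{2k}\,(x_0+1/x_0)-C\alpha^{-3/2}\sqrt{pN}.$$

Now $w\cdot u=-\sqrt{2k}\,\Delta/(2|W|)$. Equations (2), (17) and (18) give

$$g\cdot Zu\ge\sqrt{2k}\,\Big(\frac1{x_0}-Cs_0x_0\Big)-C\alpha^{-3/2}\sqrt{pN}\ge\frac{c\sqrt{pN}}\alpha .$$

This contradicts (19). ∎

### D. Competing Teachers

**Proposition 2.** *The probability that $g\ne0$, $s\ge s_0$ and $\psi$ succeeds is $o(1)$.*

*Proof.* Fix $\mathcal K$ with $|\omega|\le3\sqrt P$. Let $\gamma$ be the standard Gaussian measure on $g^\perp$, and let $\bar Q$ be the Gaussian mean of $Q$.

For a candidate teacher $W$, take $b$ along $w-\rho J$, so that $\sigma=s$. By (14),

$$Zw=z^0(w)+s\eta,\qquad z^0(x):=(q\cdot x)g+(J\cdot x)\omega_\perp .$$

By Lemma 1, the posterior probability of $W$ is proportional to

$$\mathcal Z(W)=\int Q_W(\eta)\,\mathbf 1\{z^0(w)+s\eta\ge0\}\,d\gamma(\eta).$$

Here $Q_W$ is $Q$ averaged over the rest of $\tilde Z$. It is a sum of squares of affine functions, and $\int Q_W\,d\gamma=\bar Q$ for every $W$.

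*Removing the Jacobian.* For affine $f$ we have $\int f^2d\gamma=f(0)^2+|\nabla f|^2$. Hence

$$Q_W(\eta)\le(1+|\eta|^2)\,\bar Q.\tag{20}$$

For a lower bound, let $\Sigma$ lie in the ball of radius $4\sqrt P$. Suppose that a set $\Sigma'$ contains its neighborhood of radius $\delta=N^{-2}/2$. Shift $\Sigma$ by $\pm\delta$ along $\nabla f$, which changes the Gaussian density by a bounded factor. This gives

$$\int_{\Sigma'}f^2\,d\gamma\ge c\int_\Sigma(f^2+\delta^2|\nabla f|^2)\,d\gamma\ge N^{-6}\gamma(\Sigma)\int f^2d\gamma.$$

Summing over the squares,

$$\int_{\Sigma'}Q_W\,d\gamma\ge N^{-6}\,\bar Q\,\gamma(\Sigma).\tag{21}$$

*Typical data.* Fix $W$ with $s\ge s_0$ and $|W|^2\ge NT/2$. Let $\Sigma_W$ be the set of $\eta$ such that

$$\min_\mu\,(z^0(w)+s\eta)_\mu\ge N^{-2},\qquad P-C\alpha sP\le|\eta|^2\le9P.$$

For the true teacher, $\min z_\mu\ge N^{-2}$ w.h.p. and $|\eta|\le\|Z\|$. By Lemma 2 we lose only $o(1)$ in probability by requiring $\eta\in\Sigma_W$. By (20), the weight of $W$ on this event is at most

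$$\mathcal Z^\circ(W):=10P\,\bar Q\,\gamma(\Sigma_W).$$

*Many nearby teachers.* Obtain $W'$ by resampling each weight of $W$ uniformly from $\mathcal A$, independently with probability $t$. Then $X=W'-(1-t)W$ has independent centered entries, bounded by 2, with variances at least $ct$.

It follows that $\mathbb E(q\cdot X)^4\le(C/t)\,(\mathbb E(q\cdot X)^2)^2$. By Hölder's inequality, $\Pr(q\cdot X\ge0)\ge ct$.

By the Hoeffding and Chernoff bounds, the following conditions fail with probability $o(t)$:

* $|J\cdot X|\le N^{0.1}$ and $|w\cdot X|\le N^{0.1}$;
* $W'$ differs from $W$ in between $tN/4$ and $2tN$ places.

Any single $W'$ of this kind has probability at most $t^{tN/4}$. So at least $ct\cdot t^{-tN/4}$ vectors $W'$ meet these conditions together with $q\cdot X\ge0$.

*Their likelihood.* Take one of them, and put $x=X/((1-t)|W|)$. Then $W'$ is a positive multiple of $w+x$. Let $s'=|(I-JJ^{\mathsf T})(w+x)|$.

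We have $ct\le|x|^2\le Ct$, while $J\cdot x$ and $w\cdot x$ are $O(N^{-0.4})$. Therefore

$$0\le a:=1-s^2/s'^2\le Ct/s^2 .$$

Map $\eta\in\Sigma_W$ to

$$\eta'=\frac{s\eta-(J\cdot x)\,\omega_\perp}{s'}\in g^\perp .$$

Since $g\ge0$ and $q\cdot x\ge0$,

$$z^0(w+x)+s'\eta'=z^0(w)+s\eta+(q\cdot x)g\ge N^{-2}.$$

Also $s'\le2$ and $|\eta'|^2\le(1-a)|\eta|^2+N^{0.7}$. Thus (21) applies to $W'$, with $\Sigma$ the image of $\Sigma_W$.

The logarithm of the factor by which this map changes Gaussian measure is at least

$$\frac P2\ln(1-a)+\frac a2|\eta|^2-N^{0.7}\ \ge\ -C\alpha sPa-Pa^2-N^{0.7}\ \ge\ -\frac{C\alpha^2tN}{s_0}.$$

Here we used the lower bound on $|\eta|^2$ and the inequalities $N^{-0.1}\le t\le s_0^5$.

Now sum over the competitors. Since $\ln(1/t)=\alpha^3/s_0$,

$$\sum_{W'}\mathcal Z(W')\ge\mathcal Z^\circ(W)\,N^{-C}\exp\Big[tN\Big(\frac14\ln\frac1t-\frac{C\alpha^2}{s_0}\Big)\Big]\ge\mathcal Z^\circ(W)\;t^{-tN/5}.$$

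Given $\mathcal K$, each such teacher therefore occurs together with typical data with probability at most $t^{tN/5}$.

The vector $\psi(J)$ is determined by $\mathcal K$. It succeeds for at most

$$(10e|\mathcal A|/t)^{tN/10}\le t^{-tN/8}$$

teachers. The product of the last two bounds tends to zero. ∎

Propositions 1 and 2, together with the reduction of part A, prove Theorem 2.

## VI. Finite Systems - Perfect Learning

The two theorems allow $\alpha$ to grow with $N$, so they locate the point at which the last wrong weight disappears.

**Corollary 3.** *Let $\alpha_\pm=\Lambda(\ln\ln N\pm11\ln\ln\ln N)$.*

1. *If $\alpha_+\le P/N\le2\Lambda\ln\ln N$, the hypercube rule gives $W^S=W$ with probability $1-o(1)$.*
2. *If $P/N\le\alpha_-$, any measurable function of the precursor of an admissible cost equals $W$ with probability $o(1)$.*

*Proof.* In the first case $\alpha^{-6}e^{\alpha/\Lambda}\ge\ln N$ for large $N$. By Theorem 1 and a union bound, the failure probability is at most $N^{-2}+o(1)$.

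In the second case, if $P\ge N/2$, apply Theorem 2 with $\alpha=\alpha_-$. If $P<N/2$, then for given inputs the learner has at most $2^P$ possible outputs. Its success probability is at most $2^P/(|\mathcal A|^N-1)$. ∎

The optimal number of examples in this class is thus $(\pi+o(1))N\ln\ln N$ for the Ising perceptron. For the diluted Ising perceptron it is $(8\pi/3+o(1))N\ln\ln N$.

## VII. Conclusions

A suitable convex cost in the hypercube changes the form of the learning curve. The error becomes doubly exponential in $\alpha$, and the scale of perfect learning falls from $\sqrt{\ln N}$ to $\ln\ln N$, although each label carries only one bit.

No admissible cost improves the constant $\Lambda$. Convexity prevents the weights $g_\mu$ given to the examples from increasing with their stability, so by (17) their signal is essentially no stronger than that of the Hebb rule. This keeps the precursor at a distance of about $e^{-\alpha/\Lambda}$ from the teacher. At that distance many teachers explain the same precursor. For the Ising teacher, message passing achieves a vanishing error at finite $\alpha$ [3], and no learner in our class does so.

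Several questions remain open. We have not determined the power of $\alpha$ that multiplies $e^{\alpha/\Lambda}$, and our results are asymptotic at fixed depth. Theorem 2 does not cover costs that penalize large stabilities, such as least squares. It also does not cover on-line rules, or sequences of convex programs in which each cost is built from the previous solution. It would be interesting to know how many such stages are needed for perfect learning at finite $\alpha$.

## References

[1] M. Rosen-Zvi and I. Kanter, *Training a perceptron in a discrete weight space*, arXiv:cond-mat/0102490 (2001).

[2] G. Györgyi, Phys. Rev. A **41**, 7097 (1990).

[3] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, Proc. Natl. Acad. Sci. USA **116**, 5451 (2019).

[4] C. Van den Broeck and M. Bouten, Europhys. Lett. **22**, 223 (1993).

[5] J. Schietse, M. Bouten and C. Van den Broeck, Europhys. Lett. **32**, 279 (1995).

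[6] M. Bouten, L. Reimers and B. Van Rompaey, Phys. Rev. E **58**, 2378 (1998).

[7] C. Baldassi, J. Stat. Phys. **136**, 902 (2009); arXiv:1211.3024.

[8] S. A. Solla and O. Winther, in *On-Line Learning in Neural Networks*, edited by D. Saad (Cambridge University Press, 1998); A. Manoel, F. Krzakala, E. W. Tramel and L. Zdeborová, arXiv:1706.00705.

[9] C. Thrampoulidis, W. Xu and B. Hassibi, IEEE Trans. Signal Process. **66**, 3377 (2018).

[10] B. Aubin, F. Krzakala, Y. M. Lu and L. Zdeborová, Adv. Neural Inf. Process. Syst. **33** (2020).

[11] M. Celentano and A. Montanari, Ann. Statist. **50**, 170 (2022).

[12] M. Nagahara, IEEE Signal Process. Lett. **22**, 1575 (2015).

[13] N. El Karoui, D. Bean, P. J. Bickel, C. Lim and B. Yu, Proc. Natl. Acad. Sci. USA **110**, 14557 (2013).

[14] E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014).

[15] K. Chaudhuri, C. Monteleoni and A. D. Sarwate, J. Mach. Learn. Res. **12**, 1069 (2011).

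[16] K. Asgari, A. Montanari and B. Saeed, *Local minima of the empirical risk in high dimension: General theorems and convex examples*, arXiv:2502.01953.

[17] Y. Gordon, Israel J. Math. **50**, 265 (1985).

[18] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).

[19] M. Ledoux, *The Concentration of Measure Phenomenon* (American Mathematical Society, 2001).
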